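# A note on bootstrapping the empirical copula process under strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bootstrap for the empirical copula process when a bivariate copula concentrates in a band of width $\delta$ around the diagonal, where $n^{-1+\varepsilon}\le\delta\le n^{-\varepsilon}$. Our regularity conditions cover the Clayton, Gumbel and Gaussian families, for which $\delta$ has the order of one minus Kendall's tau. All results concern the process away from the two ends of the diagonal. The resampling bootstrap and the direct multiplier bootstrap with light-tailed multipliers are locally consistent if and only if $\sqrt n\delta\to\infty$. If $\sqrt n\delta\to0$, the basic 95% resampling interval has limiting coverage 83.4%, and the Kolmogorov-Smirnov band is too wide by the factor $\sqrt3$. For the three families, no bandwidth makes the multiplier bootstrap with the usual difference quotients consistent when $\sqrt n\delta$ is bounded. In contrast, the direct method is valid in the whole range if the variance of its weights grows like $\log^3n$.

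## 1 Introduction

Inference for a copula $C$ is commonly based on the empirical copula process $\alpha_n=\sqrt n(C_n-C)$, whose distribution is approximated by a bootstrap. Bücher and Dette (2010) compared three methods: the resampling bootstrap of Fermanian, Radulović and Wegkamp (2004), the multiplier bootstrap of Rémillard and Scaillet (2009), which estimates the partial derivatives of $C$, and their own direct multiplier bootstrap, which does not. The method with estimated derivatives performed best in their simulations.

Consistency has since been established under weaker conditions [see Segers (2012) and Bücher and Volgushev (2013)]. The theory has also been extended to weaker metrics and contiguous alternatives [Bücher, Segers and Volgushev (2014)], to tail copulas [Bücher and Dette (2013)] and to subsampling [Kojadinovic and Stemikovskaya (2019)].

The tables of Bücher and Dette (2010) show an effect which this theory does not describe: the approximations deteriorate as the dependence grows. For the Clayton copula and $n=100$, resampling overestimates the limiting variance at $(1/3,1/3)$ by 27% when Kendall's $\tau$ is $1/3$, and by 64% when $\tau=2/3$. We therefore ask how strong the dependence may be before the three methods fail, and whether avoiding the derivatives then becomes an advantage. To our knowledge the process has not been studied in this regime.

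We let the copula concentrate within a distance $\delta=\delta_n$ of the diagonal, under conditions (A1)–(A3) below, and stay away from the corners $(0,0)$ and $(1,1)$. The process is then of order $\sqrt\delta$, so approximation errors have to be measured on this scale. We find that the two derivative-free methods break down at $\delta\asymp n^{-1/2}$, and we identify their limits at and beyond this point.

The method with estimated derivatives has the same threshold. Under a shape condition satisfied by the three families above, no bandwidth removes it. If $\sqrt n\delta\to0$, its Kolmogorov-Smirnov critical values with the usual bandwidth are too large by an unbounded factor, compared with $\sqrt3$ for resampling. The ranking observed at moderate dependence is thus reversed.

The direct method can be repaired without knowledge of $\delta$, by letting the variance of the weights grow logarithmically. Remedies of this kind are familiar from other problems [see Dümbgen (1993), Politis and Romano (1994) and Bickel, Götze and van Zwet (1997)].

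Section 2 gives the local limits of the process and of its derivative-free approximations. Section 3 treats the Kolmogorov-Smirnov statistic, and Section 4 the bootstrap with estimated derivatives.

## 2 The empirical copula process and the direct bootstrap under strong dependence

For each $n$ let $X_i=(U_i,V_i)$, $i\le n$, be independent with law $P$, whose distribution function is a copula $C=C^{(n)}$. Uniform margins are no restriction, because all statistics below depend only on ranks. Put $L=\log^2n$. We assume the following.

**(A1)** For some $\varepsilon>0$ we have $n^{-1+\varepsilon}\le\delta\le n^{-\varepsilon}$, and $\sqrt n\delta\to\lambda\in[0,\infty]$.

**(A2)** The band $D=\{(u,v):|u-v|\le\delta L\}$ satisfies $P(D^c)=O(n^{-2})$.

**(A3)** $C$ is continuously differentiable on $(0,1)^2$. There are a constant $\kappa>1/2$, a positive $C^1$ function $s$ on $(0,1)$, and a distribution function $H$ with a bounded density and exponentially decaying tails, none depending on $n$, such that with $H_u(z)=H(z/s(u))$,
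$$\partial_1C(u,v)=H_u\Big(\frac{v-u}\delta\Big)+O(\delta^\kappa),\qquad \partial_2C(u,v)=1-H_u\Big(\frac{v-u}\delta\Big)+O(\delta^\kappa)$$
uniformly on compact subsets of $(0,1)^2$.

**Example 2.1.** If $\delta$ satisfies (A1), the following families satisfy (A2) and (A3) with $\kappa=3/4$.

| family | $\delta$ | $1-\tau$ | $H$ | $s(u)$ |
|---|---|---|---|---|
| Clayton | $1/\theta$ | $\sim2\delta$ | logistic | $u$ |
| Gumbel | $1/\theta$ | $\delta$ | logistic | $-u\log u$ |
| Gaussian, $\varrho>0$ | $\sqrt{1-\varrho^2}$ | $\sim2\delta/\pi$ | $\Phi$ | $\Phi'(\Phi^{-1}(u))$ |

Indeed, with $R=(\log v/\log u)^\theta$, the derivative $\partial_1C(u,v)$ equals, respectively,
$$\{1+(u/v)^\theta-u^\theta\}^{-1-\delta},\qquad u^{(1+R)^\delta-1}(1+R)^{\delta-1},\qquad \Phi\Big(\frac{\Phi^{-1}(v)-\varrho\Phi^{-1}(u)}\delta\Big).$$
For $v=u+\delta z$ and $|z|\le L$, Taylor expansion gives $H_u(z)+O(\delta L^2)$. Monotonicity in $v$ extends this to all $z$, and exchangeability gives the statement for $\partial_2C$. At $v=u+\delta L$, the quantity $1-\partial_1C$ is at most $2(1+\delta L)^{-1/\delta}$ in the first case and $(1-\log u)e^{-L}$ in the second, which yields (A2). In the third case use $|U-V|\le|\Phi^{-1}(U)-\Phi^{-1}(V)|$.

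Given weights $w_1,\dots,w_n$, let $F_n^+(x,y)=n^{-1}\sum_iw_i\mathbb I\{U_i\le x,V_i\le y\}$, with margins $F_{n1}^+,F_{n2}^+$, and set
$$C_n^+(u,v)=F_n^+\big((F_{n1}^+)^-(u),(F_{n2}^+)^-(v)\big),\qquad \alpha_n^+=\frac{\sqrt n}{\gamma_n}(C_n^+-C_n).$$
Here $F^-$ denotes the generalized inverse, the empirical copula $C_n$ corresponds to $w_i\equiv1$, and $\gamma_n$ is given by the next condition.

**(W)** The weights are exchangeable, nonnegative, independent of the data, and sum to $n$. There are constants $M,c>0$ and $\gamma_n\to\gamma\in(0,\infty]$ such that, with probability tending to one,
$$\max_iw_i\le\log^Mn,\qquad\Big|\frac1n\sum_i(w_i-1)^2-\gamma_n^2\Big|\le n^{-c}.$$

Multinomial weights give the resampling bootstrap, with $\gamma_n=1$. The weights $\xi_i/\bar\xi_n$ give the direct multiplier bootstrap. They satisfy (W) if the $\xi_i\ge0$ are i.i.d. and nondegenerate with an exponential moment, and $\gamma_n$ is then their coefficient of variation. Weight $n/b$ on a random subset of size $b$ gives subsampling with the finite population correction, with $\gamma_n^2=n/b-1$.

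To describe the limit, define the quadrants
$$Q(x,y)=(-\infty,x]\times(-\infty,y],\quad N(x,y)=(-\infty,x]\times(y,\infty),\quad S(x,y)=(x,\infty)\times(-\infty,y].$$
Fix $u\in(0,1)$ and let $\mu_u$ be the image of $dx\,H_u(de)$ under $(x,e)\mapsto(x,x+e)$. Let $\mathbb G_u$ be the centered Gaussian field on $\mathbb R^2$ with covariance $\int f_{t,z}f_{t',z'}\,d\mu_u$, where
$$f_{t,z}=H_u(z)\mathbb I_{N(t,t+z)}+\{1-H_u(z)\}\mathbb I_{S(t,t+z)}.$$
This field is stationary in $t$. Its covariance is continuous in $(u,t-t',z,z')$ and tends to zero as $|t-t'|+|z|+|z'|\to\infty$, locally uniformly in $u$. With $e\sim H_u$, the covariance of $\mathbb G_u(0,z)$ and $\mathbb G_u(t,z)$ is
$$r_u(t,z)=H_u(z)^2\,\mathbb E(e-z-|t|)_++\{1-H_u(z)\}^2\,\mathbb E(z-e-|t|)_+.\tag{1}$$
We write $\sigma_u^2(z)=r_u(0,z)$. If $\sigma_u(z)>0$, then $0\le r_u(t,z)<\sigma_u^2(z)$ for $t\neq0$. A function $g$ on the unit square is localized at $(u,u)$ by
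$$Tg(t,z)=\delta^{-1/2}g(u+\delta t,u+\delta t+\delta z).$$

Let $\alpha_n^1,\alpha_n^2$ be versions of $\alpha_n^+$ computed from the same data and independent weight vectors. We call the bootstrap *locally consistent* if the finite-dimensional distributions of $(T\alpha_n,T\alpha_n^1,T\alpha_n^2)$ converge to those of three independent copies of $\mathbb G_u$. This is equivalent to the usual conditional formulation [see Bücher and Kojadinovic (2019)].

**Theorem 2.2.** *Assume (A1)–(A3) and (W), and let $\mathbb G,\mathbb G^1,\mathbb G^2$ be independent copies of $\mathbb G_u$. The finite-dimensional distributions of $(T\alpha_n,T\alpha_n^1,T\alpha_n^2)$ converge to those of $(\mathbb G,\mathbb A^1,\mathbb A^2)$, which are given as follows.*

*(a) If $\lambda=\infty$ or $\gamma=\infty$, then $\mathbb A^k=\mathbb G^k$.*

*(b) If $0<\lambda<\infty$ and $\gamma<\infty$, then*
$$\mathbb A^k(t,z)=\mathbb G^k(t,z)+\gamma^{-1}\{\mathbb G(t+\zeta_k,z)-\mathbb G(t,z)\},$$
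*where $\zeta_1,\zeta_2$ are independent $\mathcal N(0,\gamma^2u(1-u)/\lambda^2)$ variables, independent of the fields.*

*(c) If $\lambda=0$ and $\gamma<\infty$, then $\mathbb A^k=\sqrt{1+\gamma^{-2}}\,\mathbb G^k-\gamma^{-1}\mathbb G$.*

*In particular, the bootstrap is locally consistent if and only if $\lambda=\infty$ or $\gamma=\infty$.*

Let $\hat q_-,\hat q_+$ be the conditional $p/2$ and $1-p/2$ quantiles of $\alpha_n^+(u,u+\delta z)$. At this point the basic interval for $C$ is $C_n-n^{-1/2}[\hat q_-,\hat q_+]$, and the percentile interval is $C_n+n^{-1/2}[\hat q_-,\hat q_+]$.

**Corollary 2.3.** *In case (c), suppose that $\sigma_u(z)>0$ and put $c_p=\Phi^{-1}(1-p/2)$. The coverage probabilities of the basic and the percentile interval converge to*
$$2\Phi\Big(c_p\frac{\sqrt{1+\gamma^2}}{1+\gamma}\Big)-1\qquad\text{and}\qquad2\Phi\Big(c_p\frac{\sqrt{1+\gamma^2}}{|1-\gamma|}\Big)-1,$$
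*respectively. For $\gamma=1$ and $p=0.05$ these limits are $0.834\ldots$ and $1$.*

**Remark 2.4.** The standard choice $\gamma=1$ minimizes the first limit. The cause of the failure is that $\alpha_n(u,u)$ is governed by the observations within distance about $\delta$ of the empirical $u$-quantile. Reweighting moves this quantile by an amount of order $\gamma_n/\sqrt n$. If $\lambda=0$, the errors of $C_n^+$ and $C_n$ therefore come from different observations and are asymptotically independent.

We prepare the proof with two lemmas. Throughout, $M$ and $c$ denote positive constants which may change from line to line. We write $a\lesssim b$ if, with probability tending to one, $a\le b\log^Mn$ for all values of the free variables simultaneously. We write $a\approx b$ if $|a-b|\lesssim n^{-c}$.

Fix a nondegenerate compact interval $J\subset(0,1)$ and put $\mathcal T=J\times[-2L,2L]$. The index $k=0$ refers to the weights $w_i^0\equiv1$, and $k=1,2$ to the two replicates. Define
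$$\nu^k(g)=\frac1{\sqrt n}\sum_iw_i^k\{g(X_i)-Pg\},\qquad E^k(u,z)=\sqrt{n/\delta}\,(C_n^k-C)(u,u+\delta z),$$
$$g_{x,z}=\big[H_x(z)\mathbb I_{N(x,x+\delta z)}+\{1-H_x(z)\}\mathbb I_{S(x,x+\delta z)}\big]\mathbb I_D.$$
For $|z|\le2L$, the function $g_{x,z}$ vanishes outside the strip $|U-x|\le3\delta L$.

As in Stute (1984) and Segers (2012), we expand around the empirical quantiles. Here these cannot be replaced by their limits, so we separate them from the local fluctuations by conditioning. Divide $[0,1]$ into intervals $I_j$ of length $\ell=1/\lceil\delta^{-1}n^{-\varepsilon/2}\rceil$. Let $\mathcal C$ be generated by the weights and the events $\{U_i\in I_j\}$. Let $q^k$ be the generalized inverse of the linear interpolant of $F_{n1}^k$ between the endpoints of the $I_j$. The functions $q^k$ are $\mathcal C$-measurable.

**Lemma 2.5.** *(a) The slopes of $q^k$ are $\approx1$, and $|q^k(u)-u|\lesssim n^{-1/2}$. The processes $\mathbb B_n^k=\sqrt n(q^k-q^0)/\gamma_n$, $k=1,2$, converge weakly in $l^\infty(J)$ to independent standard Brownian bridges.*

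*(b) $E^k(u,z)\approx0$ for $u\in J$, $|z|>2L$ and $u+\delta z\in[0,1]$.*

*(c) $E^k(u,z)\approx-\delta^{-1/2}\nu^k(g_{q^k(u'),z'})$ for all $(u,z),(u',z')\in\mathcal T$ whose coordinates differ by at most $1/n$.*

**Proof.** We omit the index $k$ where possible. For all rectangles $R$,
$$|\nu(R)|\lesssim P(R)^{1/2}+n^{-1/2}.\tag{2}$$
For rectangles with corners in $n^{-1}\mathbb Z^2$ this follows from Bernstein's inequality, given the weights, and a union bound. Any other rectangle lies between two of these whose probabilities differ by at most $4/n$. By (A2) we may also assume that all observations lie in $D$.

Let $x=(F_{n1}^k)^-(u)$ and $y=(F_{n2}^k)^-(v)$, and let $Q,N,S$ be the quadrants at $(x,y)$. The jumps of the margins are $\lesssim1/n$. Hence, up to errors $\lesssim1/n$,
$$x-u=-n^{-1/2}\nu(Q\cup N),\qquad y-v=-n^{-1/2}\nu(Q\cup S).\tag{3}$$
In particular $|x-u|\lesssim n^{-1/2}$. Since $P(N\cup S)\le|x-y|+2\delta L+O(n^{-2})$, subtraction and (2) give $|(y-x)-(v-u)|\lesssim\{(|x-y|+\delta)/n\}^{1/2}$. Solving this inequality yields
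$$|(y-x)-(v-u)|\lesssim\{(|v-u|+\delta)/n\}^{1/2}.\tag{4}$$

(a) By (2), the slopes $s_j$ of the interpolant satisfy $|s_j-1|\lesssim(n\ell)^{-1/2}$, and its distance from $F_{n1}^k$ is $\lesssim(\ell/n)^{1/2}$. Thus
$$|q^k(u)-x|\lesssim(\ell/n)^{1/2}\le n^{-\varepsilon/4}\min(\delta,n^{-1/2}).\tag{5}$$
Combining (2), (3) and (5), we obtain
$$\mathbb B_n^k(u)\approx-\frac1{\sqrt n}\sum_ic_i^k(\mathbb I\{U_i\le u\}-u),\qquad c_i^k=\frac{w_i^k-1}{\gamma_n}.$$
By (W), $\max_i|c_i^k|\lesssim1$ and $n^{-1}\sum_i(c_i^k)^2\approx1$. Given the unordered weights, $n^{-1}\sum_ic_i^1c_i^2$ has mean zero and variance $\lesssim1/n$ by exchangeability, so it is $\approx0$. Conditionally on the weights, the Lindeberg theorem now gives the joint finite-dimensional limits. Tightness follows from the central limit theorem for weighted empirical processes with $\max_ic_i^2/\sum_ic_i^2\to0$ [Shorack and Wellner (1986), Chapter 3].

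(b) If $v-u>2\delta L$, then $y-x\ge\delta L$ by (4), and $N$ contains no observation. Hence both $C_n^k(u,v)$ and $C(u,v)$ equal $u$ up to an error $\lesssim1/n$. It follows that $|E^k|\lesssim(n\delta)^{-1/2}$. The case $u-v>2\delta L$ is symmetric.

(c) Let $v=u+\delta z$, and let $\bar a,\bar b$ be the averages of $\partial_1C,\partial_2C$ over the segment from $(u,v)$ to $(x,y)$. We have $C_n^k(u,v)=C(x,y)+n^{-1/2}\nu(Q)$, so (3) gives
$$E^k(u,z)\approx\delta^{-1/2}\{(1-\bar a-\bar b)\nu(Q)-\bar a\,\nu(N)-\bar b\,\nu(S)\}.$$
By (A3) the first term is $\lesssim\delta^{\kappa-1/2}$. By (4), the difference of the coordinates divided by $\delta$ is $\approx z$ along the segment. With $x'=q^k(u')$ this implies $\bar a\approx H_{x'}(z')$ and $\bar b\approx1-H_{x'}(z')$. Moreover, $|\nu(N)|+|\nu(S)|\lesssim\sqrt\delta$.

By (4) and (5), the distance between $(x,y)$ and $(x',x'+\delta z')$ is $\lesssim\delta n^{-\varepsilon/4}$. Moving the corner of $N$ or $S$ accordingly adds or removes two rectangles of probability $\lesssim\delta n^{-\varepsilon/4}$. These are negligible by (2), and the factor $\mathbb I_D$ may be inserted by (A2). □

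Let $W^0,W^1,W^2$ be independent Gaussian white noises with control measure $P$, independent of $\mathcal C$, and put $Y^k(x,z)=\delta^{-1/2}W^k(g_{x,z})$. Uniformly for first arguments in a compact subset of $(0,1)$ and $|z|,|z'|\le2L$,
$$\operatorname{Cov}\{Y^k(x,z),Y^k(x+\delta t,z')\}=\operatorname{Cov}\{\mathbb G_x(0,z),\mathbb G_x(t,z')\}+o(1),\tag{6}$$
$$\operatorname{Var}\{Y^k(x,z)-Y^k(x',z')\}\le M\min\{1,\ |x-x'|/\delta+L|z-z'|\}.\tag{7}$$
For $|t|>6L$ both covariances in (6) are $o(1)$. For $|t|\le6L$, write the probabilities of the intersections of the quadrants as integrals of increments of $\partial_1C$ over $|U-x|\le3\delta L$, and apply (A2), (A3) and the tail bound on $H$. For (7), note that shifting one side of a quadrant by $\eta$ changes it by a set of probability at most $\eta$, and that $|H_x(z)-H_{x'}(z')|\le M(L|x-x'|+|z-z'|)$.

We compare $A^0=E^0$ and $A^k=(E^k-E^0)/\gamma_n$, $k=1,2$, with
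$$\begin{aligned}\tilde A^0(u,z)&=Y^0(q^0(u),z),\\ \tilde A^k(u,z)&=Y^k(q^k(u),z)+\gamma_n^{-1}\{Y^0(q^k(u),z)-Y^0(q^0(u),z)\}.\end{aligned}\tag{8}$$

**Lemma 2.6.** *Let $A$ and $\tilde A$ collect the values of these fields, for $k=0,1,2$, on a deterministic subset of $\mathcal T$ with at most $n^3$ points. For some $c>0$, uniformly over hyperrectangles $R$,*
$$\mathbb P(A\in R)\le\mathbb P(\tilde A\in R')+o(1),\qquad\mathbb P(\tilde A\in R)\le\mathbb P(A\in R')+o(1),$$
*where $R'$ is the $n^{-c}$-neighbourhood of $R$ in the maximum norm.*

**Proof.** Given $\mathcal C$, the $X_i$ are independent, each with law $P$ conditioned on its strip $I_j\times[0,1]$. Denote the indicator of this strip by $\mathbb I_j$, and let $g=g_{q^k(u),z}$. Then
$$\frac1n\sum_iw_i^k\,\mathbb E[g(X_i)\mid\mathcal C]=\sum_js_jP(g\mathbb I_j),$$
which differs from $Pg$ by an amount $\lesssim\delta(n\ell)^{-1/2}$. Since $\delta/\ell\approx0$, Lemma 2.5(c) gives
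$$E^k(u,z)\approx-\frac1{\sqrt{n\delta}}\sum_iw_i^k\{g(X_i)-\mathbb E[g(X_i)\mid\mathcal C]\}.$$
The conditional covariance of two such sums, belonging to $(k,g)$ and $(l,g')$, is
$$\frac1\delta\sum_j\Big(\frac1{n\ell}\sum_iw_i^kw_i^l\,\mathbb I_j(X_i)\Big)\Big\{P(gg'\mathbb I_j)-\frac{P(g\mathbb I_j)P(g'\mathbb I_j)}\ell\Big\}.$$
By Bernstein's inequality, the first factor is $\approx n^{-1}\sum_iw_i^kw_i^l\approx1+\gamma_n^2\mathbb I\{k=l\ge1\}$. The subtracted terms contribute $\lesssim\delta/\ell$. Thus the covariances are $\approx$ those of the fields $Y^0(q^0(u),z)$ and $(Y^0+\gamma_nY^k)(q^k(u),z)$, $k=1,2$.

Consequently $A\approx n^{-1/2}\sum_i\eta_i$, where the $\eta_i$ are conditionally independent and centered, with coordinates $\lesssim\delta^{-1/2}$. The conditional covariances of this sum are $\approx$ those of $\tilde A$.

We use the following consequence of Chernozhukov, Chetverikov and Kato (2017) [Proposition 2.1 and the Gaussian comparison underlying Theorem 4.1 and Remark 4.1]. Let the $\eta_i\in\mathbb R^m$, $m\ge3$, be independent and centered, with coordinates bounded by $\beta$. Suppose that the coordinates of $n^{-1/2}\sum_i\eta_i$ have variances in $[1,v]$. If a centered Gaussian vector has the same covariances up to an entrywise error $\Delta$, then the probabilities of hyperrectangles differ by at most
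$$M\{\beta^2v^2\log^7(mn)/n\}^{1/6}+M\Delta^{1/3}\log^{2/3}m.\tag{9}$$

To ensure the lower variance bound, add independent random signs times $n^{-b}$ to the coordinates of each $\eta_i$, and independent $\mathcal N(0,n^{-2b})$ variables to those of $\tilde A$. This changes the normalized sum and $\tilde A$ by $\lesssim n^{-b}$. After multiplication by $n^b$, the bound (9) applies conditionally on $\mathcal C$, with $\beta^2v^2/n\lesssim n^{6b-\varepsilon}$ and $\Delta\lesssim n^{2b-c}$. It tends to zero for small $b>0$. □

**Proof of Theorem 2.2.** Choose $J$ with $u$ in its interior. By Lemma 2.6 it suffices to consider the fields (8). Lemma 2.5(a) gives
$$q^k(u+\delta t)=q^0(u)+\delta\{\Delta_k+t+o_{\mathbb P}(1)\},\qquad\Delta_0=0,\quad\Delta_k=\frac{\gamma_n\mathbb B_n^k(u)}{\sqrt n\delta}.$$
Condition on $\mathcal C$ and apply (6). The terms involving $Y^1$ and $Y^2$ converge to $\mathbb G^1$ and $\mathbb G^2$, and they are independent of $Y^0$. Up to $o_{\mathbb P}(1)$, the three fields $Y^0(q^k(u+\delta t),z)$ have the joint covariances of $\mathbb G(t+\Delta_k,z)$, $k=0,1,2$.

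If $\gamma=\infty$, the factor $\gamma_n^{-1}$ removes these fields from $\tilde A^1$ and $\tilde A^2$. Now let $\gamma<\infty$. For $\lambda=\infty$ we have $\Delta_k\to0$, and for $0<\lambda<\infty$ the pair $(\Delta_1,\Delta_2)$ converges weakly to $(\zeta_1,\zeta_2)$. For $\lambda=0$ all distances between $\Delta_0,\Delta_1,\Delta_2$ tend to infinity in probability, so the three fields become independent. This proves (a)–(c). In cases (b) and (c), formula (1) shows that $\operatorname{Var}\mathbb A^k(t,z)>\sigma_u^2(z)$ whenever $\sigma_u(z)>0$. □

The proof also applies to sequences of points $(t_n,z_n)\to(t,z)$. In particular,
$$T\alpha_n(t_n,z_n)-T\alpha_n(t,z)=o_{\mathbb P}(1).\tag{10}$$

**Proof of Corollary 2.3.** Put $G_n=T\alpha_n(0,z)$ and $\omega^2=(1+\gamma^{-2})\sigma_u^2(z)$. The variables $T\alpha_n^k(0,z)+G_n/\gamma$, $k=1,2$, are conditionally i.i.d. and converge to independent $\mathcal N(0,\omega^2)$ variables. Computing its first two moments shows that their conditional distribution function converges in probability to that of $\mathcal N(0,\omega^2)$. Hence
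$$\delta^{-1/2}\hat q_\pm=-G_n/\gamma\pm c_p\omega+o_{\mathbb P}(1).$$
The basic interval covers if and only if $G_n$ lies between these two values, and the percentile interval covers if and only if $-G_n$ does. The result follows because $G_n$ is asymptotically $\mathcal N(0,\sigma_u^2(z))$. □

## 3 The Kolmogorov-Smirnov statistic

Let $K_n$ and $K_n^+$ be the suprema of $|\alpha_n|$ and $|\alpha_n^+|$ over $J\times[0,1]$, and put $\sigma_J=\max_{u\in J,z\in\mathbb R}\sigma_u(z)>0$. The bootstrap band on $J\times[0,1]$ is $C_n\pm\hat q/\sqrt n$, where $\hat q$ is the conditional $1-p$ quantile of $K_n^+$. We write $\mathbb P_w$ for probability given the data.

**Theorem 3.1.** *Assume (A1)–(A3) and (W).*

*(a) $K_n/\sqrt{2\delta\log(1/\delta)}\to\sigma_J$ in probability.*

*(b) If $\gamma<\infty$, then $K_n^+/K_n$ converges in distribution to a limit $\rho$. We have $\rho=1$ for $\lambda=\infty$ and $\rho=\sqrt{1+2\gamma^{-2}}$ for $\lambda=0$. For $0<\lambda<\infty$,*
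$$\rho^2=\sigma_J^{-2}\max_{u\in J,\,z\in\mathbb R}\Big[\sigma_u^2(z)+\frac2{\gamma^2}\Big\{\sigma_u^2(z)-r_u\Big(\frac{\gamma\mathbb B(u)}\lambda,z\Big)\Big\}\Big],$$
*where $\mathbb B$ is a standard Brownian bridge. Whenever $\gamma<\infty$ and $\lambda<\infty$, the coverage probability of the band tends to one for every $p\in(0,1)$.*

*(c) If $\gamma_n(\gamma_n+\sqrt n\delta)/\log^2n\to\infty$, then*
$$\sup_x|\mathbb P_w(K_n^+\le x)-\mathbb P(K_n\le x)|\to0$$
*in probability, and the coverage probability tends to $1-p$.*

**Proof.** We begin with a bound for Gaussian fields. Let $Z$ be a continuous centered Gaussian field on $I\times[-2L,2L]$, where $I\subset[0,1]$ is an interval, with increments bounded as in (7). With probability tending to one, on a given subset where the variance is at most $v$,
$$\sup|Z|\le\big[2v\{\log(1+|I|/\delta)+M\log\log n\}\big]^{1/2}+1/\log n.\tag{11}$$
To see this, take a $\log^{-3}n$-net of the subset in the standard deviation metric. It can be chosen with at most $(1+|I|/\delta)\log^Mn$ points. Apply a union bound on the net and Dudley's entropy bound to the remaining increments. Dudley's bound also shows that the oscillation of $Z$ over coordinate distances $1/n$ is $\approx0$.

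Given $\mathcal C$, these statements apply to the fields (8), because the slopes of $q^k$ are $\approx1$. Use Lemma 2.5(b),(c), and Lemma 2.6 with a grid of mesh $1/n$. Up to shifts of order $n^{-c}$ and an error $o(1)$, the joint distribution function of $\delta^{-1/2}(K_n,K_n^1,K_n^2)$ is then that of the suprema of $|\tilde A^0|,|\tilde A^1|,|\tilde A^2|$ over $\mathcal T$.

(a), (b) Let $\gamma<\infty$ and $\Delta_n=(q^1-q^0)/\delta=\gamma_n\mathbb B_n^1/(\sqrt n\delta)$. By (6), the conditional variance of $\tilde A^1(u,z)$ is
$$\sigma_u^2(z)+2\gamma^{-2}\{\sigma_u^2(z)-r_u(\Delta_n(u),z)\}+o_{\mathbb P}(1),\tag{12}$$
uniformly on $\mathcal T$. By the Skorokhod representation we may assume that $\mathbb B_n^1\to\mathbb B$ uniformly.

If $\lambda>0$, then (12) converges uniformly to a continuous function with maximum $\rho^2\sigma_J^2$. If $\lambda=0$, it is at most $\rho^2\sigma_J^2+o_{\mathbb P}(1)$, and it converges to $(1+2\gamma^{-2})\sigma_u^2(z)$ uniformly on compact $u$-intervals containing no zero of $\mathbb B$. Almost surely $\mathbb B(u_*)\neq0$ at a fixed maximizer $(u_*,z_*)$ of $\sigma_u(z)$. In all cases (11) gives
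$$\sup|\tilde A^1|\le\{\rho\sigma_J+o_{\mathbb P}(1)\}\sqrt{2\log(1/\delta)}.$$

For the lower bound fix $\eta>0$. By the above there are a value of $z$ and a nondegenerate $u$-interval on which (12) exceeds $\rho^2\sigma_J^2-\eta$ in the limit. Choose points $u_j$ in this interval with spacing $7\delta L$. The variable $\tilde A^1(u_j,z)$ depends only on the noises in two strips of width $6\delta L$, centered at $q^0(u_j)$ and $q^1(u_j)$. These meet the strips of at most four other indices, so at least a fifth of the variables are conditionally independent. The logarithm of their number is $\sim\log(1/\delta)$, and the asymptotics of independent normal maxima give the matching lower bound.

The same argument applies to $\tilde A^0$, whose variance is $\sigma_u^2(z)+o_{\mathbb P}(1)$. This proves (a) and the convergence in (b). If $\lambda<\infty$, then $\rho>1$ almost surely by (1), so $\mathbb P(K_n^+\le K_n)\to0$. Noncoverage implies $\mathbb P_w(K_n^+\le K_n)\ge1-p$, and Markov's inequality completes the proof of (b).

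(c) By (7), the second term of $\tilde A^k$ in (8) has conditional variance
$$O_{\mathbb P}\Big(\gamma_n^{-2}\min\Big\{1,\frac{\gamma_n}{\sqrt n\delta}\Big\}\Big)=o_{\mathbb P}(\log^{-2}n),$$
uniformly on $\mathcal T$. By (11) its supremum is $o_{\mathbb P}(\log^{-1/2}n)$.

The variables $Y_*^k=\sup_{\mathcal T}|Y^k|$, $k=0,1,2$, are i.i.d., and $Y_*^k/\sqrt{2\log(1/\delta)}\to\sigma_J$ as in (a). With probability tending to one, $q^k(J)$ and $J$ differ only within distance $n^{-1/3}\le\delta^{1/3}$ of the endpoints of $J$. On these neighbourhoods, (11) bounds $|Y^k|$ by $\{\sqrt{2/3}+o(1)\}\sigma_J\sqrt{2\log(1/\delta)}$, so they do not affect the supremum. Therefore
$$\sup_{\mathcal T}|\tilde A^k|=Y_*^k+o_{\mathbb P}(\log^{-1/2}n),\qquad k=0,1,2.$$

Again by (11), $Y_*^k$ is $\approx$ the maximum of $|Y^k|$ over the grid points with variance at least $\sigma_J^2/4$. By Nazarov's inequality [Chernozhukov et al. (2017), Lemma A.1], this maximum falls in any interval of length $\eta$ with probability at most $M\eta\sqrt{\log n}$. Errors of order $o_{\mathbb P}(\log^{-1/2}n)$ are thus negligible.

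Let $\Psi_n$ be the distribution function of $\sqrt\delta\,Y_*^0$. We have shown that the joint distribution function of $(K_n,K_n^1,K_n^2)$ is $\Psi_n(x_0)\Psi_n(x_1)\Psi_n(x_2)+o(1)$, uniformly, and that the largest jump of $\Psi_n$ tends to zero. Hence $\mathbb P_w(K_n^+\le x)$ has mean $\Psi_n(x)+o(1)$ and variance $o(1)$, uniformly in $x$. Monotonicity gives the uniform convergence, and the statement on coverage follows. □

**Remark 3.2.** Weights with $\gamma_n^2\sim\log^3n$ satisfy the conditions of Theorems 2.2(a) and 3.1(c) for every $\delta$ allowed by (A1). Examples are Bernoulli multipliers with success probability $\log^{-3}n$, and subsamples of size $b=\lceil n/\log^3n\rceil$. For a fixed smooth copula, Kojadinovic and Stemikovskaya (2019) proved that corrected subsampling is valid whenever $b\to\infty$ and $b/n$ has a limit in $[0,1)$. By Theorem 2.2, every positive limit leads to inconsistency when $\lambda<\infty$.

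## 4 The multiplier bootstrap with estimated partial derivatives

Let $h=h_n$ be a deterministic bandwidth with $h\to0$ and $nh\to\infty$; the usual choice is $h=n^{-1/2}$. At a point $(u,v)$, with arguments truncated to $[0,1]$, define
$$\hat a=\frac{C_n(u+h,v)-C_n(u-h,v)}{2h},\qquad\hat b=\frac{C_n(u,v+h)-C_n(u,v-h)}{2h},\qquad\hat d=1-\hat a-\hat b.$$
Let $Q,N,S$ be the quadrants at the empirical quantiles $(x,y)=(F_{n1}^-(u),F_{n2}^-(v))$. With independent standard normal multipliers $Z_i$, the bootstrap of Rémillard and Scaillet (2009), written in terms of generalized inverses, is
$$\alpha_n^{pdm}(u,v)=\frac1{\sqrt n}\sum_i(Z_i-\bar Z_n)\varphi(X_i),\qquad\varphi=\mathbb I_Q-\hat a\,\mathbb I_{Q\cup N}-\hat b\,\mathbb I_{Q\cup S}=\hat d\,\mathbb I_Q-\hat a\,\mathbb I_N-\hat b\,\mathbb I_S.$$
Given the data, this process is centered Gaussian, and its covariances are the empirical covariances of the functions $\varphi$. We denote its conditional variance by $\hat V$, and the supremum of its modulus over $J\times[0,1]$ by $K_n^{pdm}$.

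**Theorem 4.1.** *Assume (A1)–(A3), and fix $u\in(0,1)$.*

*(a) If $\lambda=\infty$ and $h=n^{-1/2}$, the conditional covariances of $T\alpha_n^{pdm}$ converge in probability to those of $\mathbb G_u$. Hence the method is locally consistent.*

*(b) Let $\lambda<\infty$, and let the density of $H$ be positive, even and strictly log-concave, as in Example 2.1. Then the method is not locally consistent for any such bandwidth sequence. More precisely, if $h/\delta\to\vartheta\in[0,\infty]$ and $z\ne0$, there is an $\eta>0$ with*
$$\mathbb P\{\hat V(u,u+\delta z)\ge(1+\eta)\delta\sigma_u^2(z)\}\to1.$$
*For $\vartheta=0$ we have $\hat V(u,u+\delta z)/\delta\to\infty$ in probability.*

*(c) If $\lambda=0$ and $h=n^{-1/2}$, then $K_n^{pdm}/K_n\to\infty$ in probability.*

**Proof.** Put $v=u+\delta z$, $m_+=\mathbb E(e-z)_+$ and $m_-=\mathbb E(z-e)_+$, where $e\sim H_u$. By (2), (4), (A2) and (A3), the empirical measure satisfies $P_n(Q)\to u$, $P_n(N)/\delta\to m_+$ and $P_n(S)/\delta\to m_-$ in probability. Since $\varphi$ vanishes on the fourth quadrant,
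$$\hat V\ge\hat d^2\{u(1-u)+o_{\mathbb P}(1)\}.\tag{13}$$
If $\hat a,\hat b=O_{\mathbb P}(1)$ and $\hat d=o_{\mathbb P}(1)$, then more precisely
$$\hat V=\hat d^2\{u(1-u)+o_{\mathbb P}(1)\}+\delta\{\hat a^2m_++\hat b^2m_-+o_{\mathbb P}(1)\}.\tag{14}$$
By (A3),
$$\begin{aligned}\hat a&=\frac1{2h}\int_{-h}^hH_{u+r}(z-r/\delta)\,dr+O(\delta^\kappa)+\frac{\alpha_n(u+h,v)-\alpha_n(u-h,v)}{2h\sqrt n},\\ 1-\hat b&=\frac1{2h}\int_{-h}^hH_u(z-r/\delta)\,dr+O(\delta^\kappa)-\frac{\alpha_n(u,v+h)-\alpha_n(u,v-h)}{2h\sqrt n}.\end{aligned}\tag{15}$$

(a) Here $h=o(\delta)$. The two integral terms in (15) differ by $O(h)$ and tend to $H_u(z)$. The last terms are $o_{\mathbb P}(\sqrt\delta)$ by (10). Hence $\hat a\to H_u(z)$ and $\hat d=o_{\mathbb P}(\sqrt\delta)$, and the same holds at every localized point $(t,z)$. The term $\hat d\,\mathbb I_Q$ is therefore negligible. By (2), (4), (5) and (6), the empirical covariances of the remaining terms, divided by $\delta$, converge to $\int f_{t,z}f_{t',z'}\,d\mu_u$.

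(b) Since $h/\delta$ converges in $[0,\infty]$ along a subsequence, it suffices to prove the more precise statements.

First let $\vartheta>0$. By Theorem 3.1(a), the last terms in (15) are $\lesssim(n\delta)^{-1/2}$. Thus $\hat a$ and $1-\hat b$ converge to
$$a_\vartheta=\frac1{2\vartheta}\int_{-\vartheta}^\vartheta H_u(z+r)\,dr,\qquad a_\infty=\frac12.$$
Put $\psi(a)=a^2m_++(1-a)^2m_-$. Then $\hat V/\delta\ge\psi(a_\vartheta)+o_{\mathbb P}(1)$ by (14), whereas $\sigma_u^2(z)=\psi(H_u(z))$.

By symmetry assume $z>0$. The density is even and strictly decreasing on $[0,\infty)$, so $a_\vartheta<H_u(z)$. Log-concavity implies that $\mathbb E(e-t\mid e>t)$ is nonincreasing in $t$. Comparing $t=z$ with $t=-z$ gives $m_+/\{1-H_u(z)\}\le m_-/H_u(z)$, that is, $H_u(z)\le m_-/(m_++m_-)$. The function $\psi$ is strictly decreasing to the left of this last value. Hence $\psi(a_\vartheta)>\sigma_u^2(z)$.

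Now let $\vartheta=0$, so that $nh\delta=(h/\delta)n\delta^2\to0$. We show that $\hat d$ fluctuates too much. Put $x_\pm=F_{n1}^-(u\pm h)$ and $y_\pm=F_{n2}^-(v\pm h)$. The integer $2nh(\hat a+\hat b)$ is the number of observations in $(x_-,x_+]\times[0,y]$ plus the number in $[0,x]\times(y_-,y_+]$.

The six order statistics $x_-,x,x_+,y_-,y,y_+$ cut the square into a $4\times4$ table. Given the observations on the cutting lines, the table of the remaining observations is multinomial, conditioned on its row and column totals. Condition further on all counts except the four in the columns $[0,x_-)$, $(x_-,x)$ and the rows $[0,y_-)$, $(y_+,1]$. Then $2nh(\hat a+\hat b)$ is a constant plus the count in $(x_-,x)\times[0,y_-)$. The conditional probabilities of this count have the form
$$\pi(j)\propto\frac{\chi^j}{j!\,(n_1-j)!\,(n_2-j)!\,(n_3+j)!},$$
where $\chi$ is an odds ratio and the factorials are those of the four counts.

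Suppose that at $j$ all four counts are at least $m$. For $k\ge m$ and $1\le i\le\sqrt m/2$,
$$\frac{(k!)^2}{(k+i)!\,(k-i)!}\ge\Big(1-\frac ik\Big)^i\ge\frac34.$$
Therefore $\pi(j+i)+\pi(j-i)\ge2(3/4)^2\pi(j)\ge\pi(j)$. Summing over $i$ gives $\pi(j)\le2/\sqrt m$.

With probability tending to one, all four observed counts are at least $cnh$. Indeed, the two counts in the first column have orders $n$ and $n\delta$. The second column contains $nh+O(1)$ observations, and $x-x_-=o_{\mathbb P}(\delta)$ and $y_\pm=x+\delta z+o_{\mathbb P}(\delta)$ by (4) and (5). Given all $U_i$, the second coordinates of these observations are independent. By (A3), each falls below $x+\delta(z-1)$ with probability bounded away from zero, and likewise above $x+\delta(z+1)$.

For every fixed $t>0$ we conclude that
$$\mathbb P(|\hat d|\le t\sqrt\delta)\le\frac{2(1+4t\,nh\sqrt\delta)}{\sqrt{cnh}}+o(1)\to0.$$
Now (13) gives $\hat V/\delta\to\infty$.

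(c) Here $\delta=o(h)$. Consider the points $(u_j,u_j+h/2)$, with $u_j\in J$ spaced by $n^{-1/4}$. We apply (15) together with Theorem 3.1(a) for a slightly larger interval. Uniformly in $j$, this gives $\hat a_j\to3/4$, $\hat b_j\to1/4$ and
$$\hat d_j=O_{\mathbb P}\big(hL+\delta^\kappa+\sqrt{\delta\log n}\big).$$
Moreover, $P_n(N_j)=o_{\mathbb P}(h)$ and $P_n(S_j)=h/2+o_{\mathbb P}(h)$ uniformly. Hence $\max_j\hat V_j=o_{\mathbb P}(h\log n)$.

For $j<j'$ the function $\varphi_{j'}$ is constant on $Q_{j'}$. With probability tending to one, for all such pairs, $Q_{j'}$ contains every observation in $S_j$ and at least $nh$ observations from the upper right quadrant of the $j$-th point. On these two groups $\varphi_j$ equals $-\hat b_j$ and $0$, respectively. The empirical variance of $\varphi_j-\varphi_{j'}$ is therefore at least $ch$.

By Sudakov's minoration, the conditional mean of $\max_j\alpha_n^{pdm}(u_j,u_j+h/2)$ is at least $c\sqrt{h\log n}$. Its conditional variance is at most $\max_j\hat V_j$, by the Gaussian Poincaré inequality. Thus $K_n^{pdm}\ge c\sqrt{h\log n}$ with probability tending to one, whereas $K_n=O_{\mathbb P}(\sqrt{\delta\log n})$. □

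The proof of part (b) shows what is gained by avoiding the derivatives. Difference quotients need $h=o(\delta)$ to resolve the copula, while their noise is too large if $nh\delta\to0$. No bandwidth escapes both problems when $\sqrt n\delta$ is bounded. The direct method has no bandwidth, and with the weights of Remark 3.2 it remains valid throughout the range (A1).
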